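# Root-$n$ Double Score Matching without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that mass imputation by Double Score Matching (DSM) converges at the root-$n$ rate for almost every value of the score coefficients, with no smoothness of the outcome regression or the covariate density. The scores may be fitted on the samples being matched. With six or more covariates, any bounded density with compact support is allowed, the exceptional coefficients do not depend on the outcome, and two wrong score models cost only the product of their errors. With a convex support and a density bounded away from zero, three covariates suffice and two do not. The exceptional set cannot be removed. On it DSM may converge arbitrarily slowly, even under all the assumptions of the root-$n$ theorem of Kalay (2021).

## 1. Introduction

This paper asks how much regularity DSM needs to converge at the parametric rate. DSM imputes the outcomes of one sample from nearest neighbors in another, measuring distance by a fitted propensity score and a fitted prognostic score (Long et al., 2012; Antonelli et al., 2018). Theorem 1 of Kalay (2021) states that the imputed mean has error $O_p(N_B^{-1/2})$ when either score model is right. It assumes a convex support, a density bounded away from zero and Lipschitz conditional moments. Its proof also fits the scores on a separate sample.

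Later work gives finer conclusions, but continues to assume regularity in the matching variables. Yang and Zhang (2023) derive normal approximations for DSM when the score density is bounded away from zero and the regression on the scores is Lipschitz. Zeng et al. (2026) treat a bias-corrected version with survey weights. For known matching variables, Viel et al. (2025) obtain second-order bias bounds for smooth regressions. Viel (2026) allows vanishing densities and keeps a smoothness condition on the regression.

Smoothness can instead be placed on the design. Lin et al. (2023) view match counts as a density ratio estimator and obtain rates for Lipschitz densities bounded away from zero. Without smoothness, Sharpnack (2019) proves consistency. The lower bounds of Holzmann and Meister (2024) show that, in a nonparametric model, root-$n$ estimation requires some smoothness of the design or the regression.

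We obtain the root-$n$ rate without either kind of assumption. Logistic and linear scores project the covariates onto a plane, and most projections of a rough density are smooth. The dimension reduction in DSM therefore supplies the regularity that matching needs. The estimator is left unchanged. We also show that some coefficients must be excluded, so that Kalay's theorem is false as stated.

The regularity of typical projections is classical (Marstrand, 1954; Kaufman, 1968; Falconer, 1982; Peres and Schlag, 2000). Three further steps are needed here. The regularity must hold uniformly over the neighborhood where the fitted coefficients fall, although that neighborhood may contain exceptional points. The bias must be controlled where the score density vanishes. Finally, the matches depend on the outcomes through the fitted scores.

Section 2 states the assumptions and results. Section 3 adds sample weights, and Section 4 concludes. The Appendix contains the proofs.

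## 2. Mass Imputation with Two Fitted Scores

Let $x\in\mathbb R^k$ be the covariates, $y$ the outcome and $R$ the indicator of selection into the nonprobability sample. Write $\pi(x)=\Pr(R=1\mid x)$ and $m(x)=E[y\mid x]$. The sample $S_A$ contains $n=N_A$ *donors*, with $(x,y)$ observed. The sample $S_B$ contains $N_B$ *recipients*, with only $x$ observed. The target is $\mu_B=N_B^{-1}\sum_{i\in S_B}m(x_i)$.

**Assumption 1.** $x$ has a bounded density $\varphi$ with compact support $\mathbb X$.

Kalay's covariate assumption is the following stronger one. We need it only when $k<6$.

**Assumption 1′.** Assumption 1 holds, $\mathbb X$ is convex, and $\varphi$ is bounded away from zero on $\mathbb X$.

**Assumption 2.** (i) $R$ and $y$ are independent given $x$, and $\eta\le\pi\le1-\eta$ for some $\eta>0$. (ii) $m$ is bounded, and $E|y|^{2+\gamma}<\infty$ for some $\gamma>0$.

Part (ii) replaces the Lipschitz conditions on the conditional mean and variance. Both may now be discontinuous everywhere.

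**Assumption 3.** $S_A$ and $S_B$ are independent i.i.d. samples from $(x,y)\mid R=1$ and $x\mid R=0$. The ratio $N_B/N_A$ is bounded away from zero and infinity.

### 2.1. The Estimator

Let $\Lambda$ be the logistic function. The normalized scores are
$$z(x;\theta)=\left(\frac{\Lambda(a_0+a^\top x)}{s_1},\ \frac{b_0+b^\top x}{s_2}\right),\qquad \theta=(a_0,a,b_0,b,s_1,s_2).$$
Let $T$ be the $2\times k$ matrix with rows $a^\top$ and $b^\top$. Let $\mathcal J_l(i;\theta)$ be the set of $l$ donors nearest to recipient $i$ in these scores, with ties broken arbitrarily. For a fixed $M$, the DSM estimator is
$$\mu_B(\hat\theta)=\frac1{N_B}\sum_{i\in S_B}\hat y_i,\qquad \hat y_i=\frac1M\sum_{j\in\mathcal J_M(i;\hat\theta)}y_j .$$

**Assumption 4.** $\hat\theta-\tilde\theta=O_p(n^{-1/2})$ for a fixed $\tilde\theta$ with $\tilde s_1,\tilde s_2>0$, whose slope matrix $\tilde T$ has rank two.

The estimator $\hat\theta$ may depend on both samples in any way.

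**Assumption 5.** At least one of $\pi(x)$ and $m(x)$ is a Lipschitz function of $z(x;\tilde\theta)$.

This holds when either score model is correct, and it also permits a wrong link function. To measure its failure, fix any Lipschitz functions $\pi_0,m_0$ on $\mathbb R^2$ and put
$$\varepsilon_r=\sup_{x\in\mathbb X}|\pi(x)-\pi_0(z(x;\tilde\theta))|,\qquad \varepsilon_y=\sup_{x\in\mathbb X}|m(x)-m_0(z(x;\tilde\theta))|.$$

### 2.2. Asymptotic Results

Fix $L$ and let $\Theta_n=\{\theta:|\theta-\tilde\theta|_\infty\le Ln^{-1/2}\}$. This cube contains $\hat\theta$ with probability arbitrarily close to one when $L$ is large. Throughout, $n$ is large and the positive constants $c,C$ do not depend on $n$ or on $\theta\in\Theta_n$. Constants $C_*$ depend only on $\eta$ and $M$.

Let $D_{i(l)}$ be the distance from recipient $i$ to its $l$th nearest donor. Let $K_l(j)$ count the recipients with $j\in\mathcal J_l(i;\theta)$.

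**Lemma 1.** *Under Assumptions 1–4, for fixed integers $l,q\ge1$ and all $\theta\in\Theta_n$,*
$$ED_{i(l)}\le Cn^{-1/2},\qquad E[K_l(j)^q\mid x_j,y_j]\le C.$$

*Proof.* Appendix A.1.

These are standard bounds, and the second uses the cones of Stone (1977). They allow us to dispense with sample splitting. For non-random $\theta$, define the bias $b_n(\theta)=E[\mu_B(\theta)-\mu_B]$.

**Lemma 2.** *Under Assumptions 1–4,*
$$\sup_{\theta\in\Theta_n}|\mu_B(\theta)-\mu_B-b_n(\theta)|=O_p(n^{-1/2}).$$

*Proof.* Appendix A.2.

It remains to bound $b_n$ on $\Theta_n$. For an integrable $g$, let $g_T$ be the density of the image of $g(x)\,dx$ under $T$. Its Fourier transform is $\hat g(T^\top\xi)$. Matrices carry the Frobenius norm, and $\mathcal H^s$ denotes $s$-dimensional Hausdorff measure on the $2k$-dimensional space of slope matrices.

**Lemma 3.** *Let $0<\beta\le(k-2)/2$. Let $g_1,g_2,\dots$ vanish outside one bounded set, with $\sum_j\|g_j\|_2^2<\infty$. For $\mathcal H^{k+2+2\beta}$-almost every $\tilde T$ there are $C,t_0>0$ such that*
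$$\sum_j\int_{\mathbb R^2}\min(|\xi|,1/t)^{2\beta}\,|\hat g_j(T^\top\xi)|^2\,d\xi\le C$$
*whenever $0<t\le t_0$ and $\|T-\tilde T\|\le t$.*

*Proof.* Appendix A.3.

At $T=\tilde T$ this is a projection estimate of the type in Peres and Schlag (2000). The lemma adds that every matrix within distance $t$ inherits the regularity down to scale $t$.

Let $Q$ be the covariate law of a recipient, and let $Q_\theta$ be the covariate law of one of its $M$ matches, chosen at random. The next lemma bounds their $L^1$ distance by means of Fisher information, with no lower bound on the score density.

**Lemma 4.** *Let Assumptions 1–4 hold. Suppose that for each $\theta\in\Theta_n$ the density of $z(x;\theta)$ is $\sigma=\sigma_0+e$, where $\sigma_0\ge0$, $\|\sqrt{\sigma_0}\|_{H^1(\mathbb R^2)}\le C$ and $\|e\|_2\le Cn^{-1/2}$. Then*
$$\|Q_\theta-Q\|_1\le C_*\varepsilon_r+Cn^{-1/2}.$$

*Proof.* Appendix A.4.

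**Theorem 1.** *Let Assumption 1 hold with $k\ge6$. There is a set $\mathcal N$ of slope matrices, depending only on $\varphi$, with $\mathcal H^{k+6}(\mathcal N)=0$ and the following property. If Assumptions 2–4 hold and $\tilde T\notin\mathcal N$, then*
$$|\mu_B(\hat\theta)-\mu_B|\le C_*\,\varepsilon_r\varepsilon_y+O_p(N_B^{-1/2}).$$
*If Assumption 5 also holds, then $\mu_B(\hat\theta)-\mu_B=O_p(N_B^{-1/2})$.*

*Proof.* Appendix A.5.

The set $\mathcal N$ is Lebesgue null, and it stays null when up to $k-6$ slopes are fixed in advance. One set serves all outcomes. With a correct propensity model, the same matches therefore give root-$n$ estimates for every bounded measurable function of the donor's record, such as the indicator of an arbitrary event.

Outside $\mathcal N$, letting $t\to0$ in Lemma 3 gives $\varphi_{\tilde T}\in H^2(\mathbb R^2)$. This density is then continuous on the plane, so it is not bounded away from zero on its support. Thus, for $k\ge6$, the density condition in Assumption 3 of Yang and Zhang (2023) can hold only on a null set of slopes, whereas Theorem 1 holds off a null set.

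Under Kalay's covariate assumption, fewer covariates are needed.

**Theorem 2.** *Let Assumption 1′ hold with $k\ge3$, and let $m$ be bounded. There is a Lebesgue null set $\mathcal N$, depending only on $\varphi$ and $m$, such that Assumptions 2–5 and $\tilde T\notin\mathcal N$ imply*
$$\mu_B(\hat\theta)-\mu_B=O_p(N_B^{-1/2}).$$
*The same $\mathcal N$ serves when any affine function is added to $m$.*

*Proof.* Appendix A.6.

The last sentence gives "almost every" a direct meaning. Fix $\varphi$, $a_0$ and any bounded measurable $m_1$. Let $\pi=\Lambda(a_0+a^\top x)$ and $m=m_1+b^\top x$. Logistic regression and least squares then have limiting slopes $a$ and $b+b_1(a)$, where $b_1(a)$ is the least squares slope of $m_1$ among donors. By Fubini's theorem, DSM is root-$n$ consistent for almost every $(a,b)$.

### 2.3. Exceptional Coefficients

If $m$ satisfies Assumption 5, no exceptional set is needed; see Appendix A.1. The situation differs when only the propensity model is right.

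**Theorem 3.** *Let $k\ge3$ and $0<\rho_n\to0$. There is a continuous, strictly positive density on $[-1,1]^k$ with the following property. Let Assumptions 3–4 hold with any $\tilde T$ whose last $k-2$ columns vanish. Let*
$$\pi(x)=\Lambda(\tilde a^\top x),\qquad y=x_2+x_3^2+\epsilon,$$
*where $\epsilon$ is bounded, centered and independent of $(x,R)$. Then $\{\mu_B(\hat\theta)-\mu_B\}/\rho_n\to\infty$ in probability along a subsequence.*

*Proof.* Appendix A.7.

The density constructed is constant in $x_1$ and even in every coordinate. For $\pi=\Lambda(x_1)$, the limiting slopes of the full logistic and linear regressions are therefore the first two coordinate vectors.

This design satisfies Assumptions 1–5 of Kalay (2021). With scores fitted on a separate sample, it also satisfies the conditions in that paper's appendix, because outcomes, score derivatives and discrepancy densities are bounded. The gap in that argument is the application of Abadie and Imbens (2006) to the scores: a regression that is Lipschitz in $x$ need not have a Lipschitz conditional mean given $z$.

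Theorem 3 also shows that the condition $k\ge3$ in Theorem 2 is sharp. Take $k=3$ and treat $x_3$ as unobserved. The result is a design with two covariates in which every invertible $\tilde T$ is exceptional.

## 3. Population Inference with Sample Weights

When $S_B$ is a weighted probability sample, the target is $\mu=E[y]$. The Hájek estimator is
$$\mu_{DSM}(\hat\theta)=\frac{\sum_{i\in S_B}d_i\hat y_i}{\sum_{i\in S_B}d_i}.$$

**Assumption 3′.** Assumption 3 holds, except that $S_B$ consists of i.i.d. pairs $(x_i,d_i)$. After a common rescaling, $\eta\le d_i\le1/\eta$ and $E[d_ig(x_i)]=\int g\varphi$ for every bounded $g$.

**Theorem 4.** *With Assumption 3′ in place of Assumption 3, Theorems 1–3 hold for $\mu_{DSM}(\hat\theta)-\mu$.*

*Proof.* The Appendix treats both sampling schemes together.

Kalay's result for the population mean requires weights and outcome residuals to be independent given the scores. Theorem 4 does not.

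## 4. Conclusion

For almost all coefficients, DSM is doubly robust at the root-$n$ rate without smoothness or sample splitting. With six covariates it also needs neither convexity nor a lower bound on the density, and its bias is bounded by a product of model errors plus a root-$n$ term.

The results concern rates, scores built from linear indices, and independent sampling. They do not give a limiting distribution. A null set may contain natural coefficient vectors, as the sparse example in Theorem 3 shows. We do not know whether six is the smallest dimension in which Assumption 1′ can be dropped.

## A. Proofs

Under Assumption 3 put $d_i=1$. Under Assumption 3′ let $Q$ be the population law of $x$, and define $Q_\theta$ for a recipient drawn from $Q$. In both cases set
$$S(\theta)=\sum_{i\in S_B}d_i\sum_{j\in\mathcal J_M(i;\theta)}y_j,\qquad b_n(\theta)=\frac{ES(\theta)}{MN_B}-\int m\,dQ .$$
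Let $P_A$ be the covariate law of a donor. The ratio $r=dQ/dP_A$ is proportional to $(1-\pi)/\pi$ or to $1/\pi$. It is therefore a Lipschitz function of $\pi(x)$, bounded above and away from zero.

Write $z(x)=z(x;\theta)=\Phi(Tx)$. The map $\Phi$ acts on each coordinate by a smooth increasing function. On bounded sets its derivatives are bounded and its first derivatives are bounded away from zero, uniformly on $\Theta_n$. Hence the scores lie in a fixed disc and are uniformly Lipschitz in $\theta$. The donor score law $P$ has a density $p\le C$, and the unweighted recipient score law is at most $CP$. For fixed $\theta$ there are almost surely no ties.

Put $\psi(t)=(n/M)\Pr\{\mathrm{Bin}(n-1,t)<M\}$ on $[0,1]$, and $\psi=0$ beyond. Then $\int_0^\infty\psi=1$, and $-\psi'(t)=n\binom{n-1}{M}t^{M-1}(1-t)^{n-1-M}$ on $[0,1]$. Thus
$$\psi(t)\le C_*ne^{-nt/2},\qquad 0\le-\psi'(t)\le C_*n^2e^{-nt/2},\tag{A.1}$$
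and $-\psi'(t)\ge cn^2$ when $nt\asymp1$.

Define $\kappa(z,u)=\psi\{P(B(z,|z-u|))\}$. A randomly chosen match of a recipient at $z$ has law $\kappa(z,z(x'))P_A(dx')$. In particular $\int\kappa(z,u)p(u)\,du=1$, and
$$b_n(\theta)=\iint\{m(x')-m(x)\}\,\kappa(z(x),z(x'))\,Q(dx)P_A(dx')=\int m\,d(Q_\theta-Q).\tag{A.2}$$
We write $|B_s|$ for the area of a disc of radius $s$.

### A.1. Lemma 1

Since $E[1/(1+\mathrm{Bin}(n,t))]\le1/(nt)$, we have $\Pr\{\mathrm{Bin}(n,t)<l\}\le l/(nt)$. Covering the scores by squares of diameter $s\le C$ gives $\int P(B(z,s))^{-1}P(dz)\le C/s^2$. Hence $\Pr(D_{i(l)}>s)\le\min\{1,C/(ns^2)\}$, which integrates to the first bound.

Next, condition on donor $j$ and split the plane into six cones of angle $60^\circ$ at its score. Cut each cone at the distance of its $l$th nearest other donor, if there is one. A recipient beyond the cut is closer to those $l$ donors than to $j$.

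The $P$-mass $W$ of a cut cone satisfies $\Pr(W>t)\le\Pr\{\mathrm{Bin}(n-1,t)<l\}$, so $nW$ has bounded moments. Given the donors, the number of recipients in that cone is binomial with mean at most $CnW$. The second bound follows. ∎

The first argument also applies to a recipient drawn from $P$. It gives
$$\iint|z-u|\,\kappa(z,u)p(z)p(u)\,dz\,du\le Cn^{-1/2}.\tag{A.3}$$
Since $|z(x;\theta)-z(x;\tilde\theta)|\le Cn^{-1/2}$, any Lipschitz function of $z(x;\tilde\theta)$ contributes $O(n^{-1/2})$ to (A.2). Together with Lemma 2, this settles the case in which $m$ satisfies Assumption 5.

### A.2. Lemma 2

The average weight is $1+O_p(n^{-1/2})$, and $b_n$ is bounded. In the unweighted case $\mu_B=\int m\,dQ+O_p(n^{-1/2})$. It therefore suffices to show that $\sup_{\Theta_n}|S-ES|=O_p(\sqrt n)$.

*Step 1: Truncation.* Replace $y_j$ by $y_j1\{|y_j|^{2+\gamma}\le n\}$. With probability tending to one, no outcome changes. By Lemma 1, $ES(\theta)$ changes by at most $Cn^{1/(2+\gamma)}=o(\sqrt n)$.

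The variables $|y_j|^{2+\gamma}/n$ are now independent and lie in $[0,1]$, and their means have a bounded sum. Hence $n^{-1}\sum_j|y_j|^{2+\gamma}$ has bounded moments of every order.

*Step 2: A deletion inequality.* Let $Z$ be a function of independent units, and let $Z_{-a}$ not depend on unit $a$. For $q\ge2$,
$$\|Z-EZ\|_q\le C_q\Big\|\Big\{\sum_a(Z-Z_{-a})^2\Big\}^{1/2}\Big\|_q.\tag{A.4}$$
Indeed, the martingale differences of $Z$ are $E[Z-Z_{-a}\mid\mathcal F_a]-E[Z-Z_{-a}\mid\mathcal F_{a-1}]$. Burkholder's (1973) inequality bounds $\|Z-EZ\|_q$ by $C_q$ times the norm of their square function. Now apply Stein's (1970) inequality, which states that for increasing $\sigma$-fields and arbitrary $Y_a$,
$$\Big\|\Big(\sum_aE[Y_a\mid\mathcal F_a]^2\Big)^{1/2}\Big\|_q\le C_q\Big\|\Big(\sum_aY_a^2\Big)^{1/2}\Big\|_q .$$
Below, $Z_{-a}$ is the statistic recomputed without unit $a$.

*Step 3: Near ties.* Fix $\theta$ and $t\le Cn^{-1/2}$. Let $\mathcal U_l$ be the set of recipients with $D_{i(a+1)}-D_{i(a)}\le t$ for some $a\le l$, and put $U_l=|\mathcal U_l|$. We claim that for every $\epsilon>0$,
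$$\|U_l\|_q\le C(n^{3/2}t+n^{2\epsilon}).\tag{A.5}$$

If the $a$th gap is at most $t$, some donor lies in an annulus of width $t$ whose inner radius is the $a$th distance among the other donors. A union bound, $p\le C$ and Lemma 1 give $EU_l\le Cn^2(n^{-1/2}t+t^2)\le Cn^{3/2}t$.

Deleting recipient $i$ changes $U_l$ by $1\{i\in\mathcal U_l\}$. Deleting donor $j$ changes the status of $i$ only if $j\in\mathcal J_{l+1}(i;\theta)$ and $i\in\mathcal U_{l+1}$, because each new gap is a sum of old gaps. The squared changes thus sum to at most $CU_{l+1}\max_jK_{l+1}(j)$.

Lemma 1 gives $\|\max_jK_{l+1}(j)\|_q\le Cn^\epsilon$. By (A.4) and Cauchy–Schwarz,
$$\|U_l\|_q\le Cn^{3/2}t+C(n^\epsilon\|U_{l+1}\|_q)^{1/2}\le C(n^{3/2}t+n^{2\epsilon})+Cn^{-\epsilon}\|U_{l+1}\|_q .$$
Iterating $\lceil1/\epsilon\rceil$ times and bounding the last count by $N_B$ proves (A.5).

*Step 4: Increments.* Let $Z=S(\theta)-S(\theta')$. Choose $t=C|\theta-\theta'|$ so that no score moves by more than $t/4$. A recipient outside $\mathcal U_{M+1}$ has the same ordered list of $M+1$ nearest donors at both parameters. It contributes nothing to $Z$, even after one donor is deleted.

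Put
$$\mathcal J(i)=\mathcal J_{M+1}(i;\theta)\cup\mathcal J_{M+1}(i;\theta'),\qquad \bar K_j=\#\{i:j\in\mathcal J(i)\},\qquad Y_i=\sum_{j\in\mathcal J(i)}|y_j|.$$
Deleting $i\in\mathcal U_{M+1}$ changes $Z$ by at most $CY_i$. Deleting donor $j$ changes it by at most $C\sum_{i\in\mathcal U_{M+1}:\,j\in\mathcal J(i)}Y_i$. By Cauchy–Schwarz, the squared changes sum to at most
$$\Sigma=C\sum_{i\in\mathcal U_{M+1}}\ \sum_{j,j'\in\mathcal J(i)}\bar K_j\,y_{j'}^2 .$$

Let $\alpha=2/(2+\gamma)$ and $\nu=(1-\alpha)/3$. Bound each summand by $1\cdot\bar K_j\cdot\bar K_{j'}\cdot(y_{j'}^2\bar K_{j'}^{-\alpha})$. Hölder's inequality with exponents $1/\nu,1/\nu,1/\nu,1/\alpha$ gives
$$\frac\Sigma n\le C\Big(\frac{U_{M+1}}n\Big)^{\nu}\Big(\frac1n\sum_j\bar K_j^{1+1/\nu}\Big)^{2\nu}\Big(\frac1n\sum_j|y_j|^{2+\gamma}\Big)^{\alpha}.$$
The last two factors have bounded moments. From (A.4), and (A.5) with $\epsilon=1/4$,
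$$\|Z-EZ\|_q\le C\sqrt n\,(\sqrt n|\theta-\theta'|+n^{-1/2})^{\nu/2}.\tag{A.6}$$
The same argument with all recipients in place of $\mathcal U_{M+1}$ gives $\|S(\theta)-ES(\theta)\|_q\le C\sqrt n$.

*Step 5: Chaining.* Put $D=2k+4$. For $0\le h\le\lceil\log_2n\rceil$, take a grid in $\Theta_n$ of mesh $2^{-h}Ln^{-1/2}$. It has at most $C2^{hD}$ points. Link each point to a nearest point of the preceding grid.

Since $n^{-1/2}\le C2^{-h/2}$, (A.6) shows that the maximum of $|S-ES|$ on the finest grid has $L^q$ norm at most
$$C\sqrt n\sum_h2^{h(D/q-\nu/4)}.$$
This is at most $C\sqrt n$ when $q>4D/\nu$.

Within a cell of the finest grid, $S$ varies by at most $Cn^{1/(2+\gamma)}U_M$, where $U_M$ is computed at a corner with $t=Cn^{-3/2}$. This holds for every tie-breaking rule. By (A.5), the maximum over cells has $L^q$ norm at most $Cn^{1/(2+\gamma)+D/q+2\epsilon}$. That is $o(\sqrt n)$ for large $q$ and small $\epsilon$. The same bound controls the variation of $ES$. ∎

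### A.3. Lemma 3

Matrices of rank below two form a set of dimension $k+1$, which we discard. Put $H=\sum_j|\hat g_j|^2$ and $F_l(\zeta)=\sup_{B(\zeta,l)}H$ for $l=1,2$.

Sobolev embedding bounds $F_l(\zeta)$ by $C\sum_j\sum_{|\alpha|\le k}\int_{B(\zeta,3)}|\partial^\alpha\hat g_j|^2$. By Plancherel's theorem and the common bounded support, $F_l$ is bounded and integrable. Also,
$$H(\zeta)\le C\int_{B(\zeta,1)}F_1,\qquad F_1(\zeta)\le C\int_{B(\zeta,1)}F_2.\tag{A.7}$$
Write $s=k+2+2\beta$.

*Low frequencies.* If $|\xi|\le1/t$, then $|T^\top\xi-\tilde T^\top\xi|\le1$. This range contributes at most
$$I(\tilde T)=\int|\xi|^{2\beta}F_1(\tilde T^\top\xi)\,d\xi.$$
Suppose that the Borel set of rank-two matrices with $I=\infty$ has positive $\mathcal H^s$ measure. Frostman's lemma (Mattila, 1995, Theorem 8.8) gives a nonzero finite measure $\nu$, compactly supported in this set, with $\nu(B(T,\rho))\le\rho^s$.

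For large $|\xi|$, the matrices in its support with $|T^\top\xi-\zeta|\le1$ lie within $1/|\xi|$ of a $k$-dimensional affine subspace. They are covered by $C|\xi|^k$ balls of radius $1/|\xi|$, so their mass is at most $C|\xi|^{k-s}$. There are none unless $|\xi|\asymp|\zeta|$. By (A.7),
$$\int I\,d\nu\le C+C\int F_2(\zeta)\int_{|\xi|\asymp|\zeta|}|\xi|^{-2}\,d\xi\,d\zeta<\infty,$$
a contradiction.

*High frequencies.* Let $\Gamma_t$ be the set of $\zeta$ such that $|\zeta-\tilde T^\top\xi_0|\le2t|\xi_0|$ for some $\xi_0\ne0$. If $|\xi|>1/t$ and $|\zeta-T^\top\xi|\le1$, then $\zeta\in\Gamma_t$. For each $\zeta$, these $\xi$ occupy bounded area when $t$ is small. Hence (A.7) gives
$$\int_{|\xi|>1/t}H(T^\top\xi)\,d\xi\le C\int_{\Gamma_t}F_1 .$$

Define $G(T)=\int|\xi|^{k-2}F_1(T^\top\xi)\,d\xi$. Integrating over a ball of matrices gives
$$\int_{B(\tilde T,\tau)}G=c_k\int F_1(\zeta)\int|\xi|^{-2}\Big(\tau^2-\frac{|\zeta-\tilde T^\top\xi|^2}{|\xi|^2}\Big)_+^{k/2}d\xi\,d\zeta .$$
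For small $\tau$ the inner integral is bounded, because it is confined to $|\xi|\asymp|\zeta|$. Thus $G$ is locally integrable among rank-two matrices.

A Radon measure has finite upper $s$-density $\mathcal H^s$-almost everywhere (Mattila, 1995, Theorem 6.9). So, for $\mathcal H^s$-almost every $\tilde T$, we have $\int_{B(\tilde T,\tau)}G\le C\tau^s$ for all small $\tau$.

Take $\tau=4(2+\|\tilde T\|)t$. If $\zeta\in\Gamma_t$, the disc $B(\xi_0,t|\xi_0|)$ contributes at least $ct^{k+2}$ to the inner integral. Therefore $\int_{\Gamma_t}F_1\le Ct^{s-k-2}=Ct^{2\beta}$, which is the required bound. ∎

### A.4. Lemma 4

Clip $\pi_0$ to $[\eta,1-\eta]$ and put $\varepsilon=\sup_x|\pi(x)-\pi_0(z(x;\theta))|\le\varepsilon_r+Cn^{-1/2}$. Let $p^*$ be the score density under $Q$.

The ratios $p/\sigma$ and $p^*/\sigma$ are affine in $E[\pi(x)\mid z]$. They lie in $[1/C_*,C_*]$ and are within $C_*\varepsilon$ of Lipschitz functions. Moreover, $|r(x)-(p^*/p)(z(x))|\le C_*\varepsilon$.

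The density of $Q_\theta$ with respect to $P_A$ is $w(z(x))$, where $w(u)=\int\kappa(z,u)p^*(z)\,dz$. Since $wp$ and $p^*$ both integrate to one,
$$\|Q_\theta-Q\|_1\le C_*\varepsilon+2\int(p^*-wp)_+.\tag{A.8}$$

*Step 1: Local oscillation.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Put
$$v=\sqrt{\sigma_0},\qquad G=(\mathcal M|\nabla v|^2)^{1/2},\qquad H=|e|+\mathcal Me.$$
The weak $L^1$ and strong $L^2$ maximal inequalities give $\int G\le C$ and $\int H\le Cn^{-1/2}$, with integrals over the bounded score support.

Integration along segments shows, for almost every $u$, that the mean of $|v-v(u)|^2$ on $B(u,s)$ is at most $s^2G(u)^2$. Since $v(u)^2\le\sigma(u)+H(u)$, the mean of $|\sigma-\sigma(u)|$ on that disc is at most
$$2H(u)+2s\sqrt{\sigma(u)}\,G(u)+2s^2G(u)^2 .$$

Fix such a $u$ with $\lambda=p(u)>0$. Let $\Omega(s)$ be the mean of $|p-p(u)|+|p^*-p^*(u)|$ on $B(u,s)$. At a point $z$, this integrand is at most $C_*|\sigma(z)-\sigma(u)|+\lambda(C_*\varepsilon+C|z-u|)$. Consequently, for all $\tau>0$,
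$$\Omega\Big(\frac{\tau}{\sqrt{n\lambda}}\Big)\le(1+\tau^2)\Delta,\qquad \Delta=C_*\varepsilon\lambda+C\Big\{H(u)+\frac{1+G(u)}{\sqrt n}+\frac{G(u)^2}{n\lambda}\Big\}.\tag{A.9}$$

*Step 2: A lower bound on $w$.* Write $s=|z-u|$ and $\psi_0=\psi(\lambda|B_s|)$, so that $\int\psi_0\,dz=1/\lambda$. We have $P(B(z,s))\le\lambda|B_s|+4|B_s|\Omega(2s)$. By (A.1),
$$\kappa(z,u)\ge\psi_0-\psi_1,\qquad \psi_1=C_*n^2e^{-n\lambda|B_s|/2}s^2\Omega(2s).$$
Because $\kappa\ge0$,
$$\kappa(z,u)p^*(z)\ge(\psi_0-\psi_1)\min\{p^*(z),p^*(u)\}\ge\psi_0p^*(u)-\psi_0|p^*(z)-p^*(u)|-\psi_1p^*(u).$$
Integrate in $z$, multiply by $\lambda$, and use $p^*(u)\le C_*\lambda$. This gives
$$p^*(u)-\lambda w(u)\le C_*\int e^{-n\lambda|B_s|/2}\big\{n\lambda|p^*(z)-p^*(u)|+(n\lambda)^2s^2\Omega(2s)\big\}\,dz\le C_*\Delta .$$
The last inequality follows from (A.9) by summing over the rings $j-1\le s\sqrt{n\lambda}<j$.

The left side is also at most $C_*\lambda$, and $\min\{\lambda,G^2/(n\lambda)\}\le G/\sqrt n$. Hence, almost everywhere,
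$$(p^*-wp)_+\le C_*\varepsilon p+C\{H+(1+G)n^{-1/2}\}.$$
Integrating over the score support and using (A.8) proves the lemma. ∎

### A.5. Theorem 1

Let $\mathcal N$ be the exceptional set of Lemma 3 for the single function $\varphi$ and $\beta=2$. Let $t=Cn^{-1/2}$ bound $\|T-\tilde T\|$ on $\Theta_n$.

Convolve $\varphi_T$ with an even, nonnegative, smooth, compactly supported mollifier at scale $t$, and call the result $f$. By Plancherel's theorem and Lemma 3,
$$\|\nabla^2f\|_2\le C,\qquad\|\varphi_T-f\|_2\le Ct^2 .$$

We next use an inequality of Lions and Villani (1995), whose proof is short. For $g=f+\epsilon$ with $\epsilon>0$, integration by parts and Cauchy–Schwarz give
$$\int\frac{(\partial_jg)^4}{g^2}=3\int\frac{(\partial_jg)^2\,\partial_j^2g}{g},\qquad\text{so}\qquad\int\frac{(\partial_jg)^4}{g^2}\le9\|\partial_j^2f\|_2^2 .$$
Letting $\epsilon\to0$ yields $\|\nabla\sqrt f\|_4\le C$. As $f$ has bounded support and integral one, $\|\sqrt f\|_{H^1}\le C$.

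The smooth change of variables $\Phi$ preserves this bound and the $L^2$ error bound up to constants. Lemma 4 therefore applies, with $\sigma_0$ the image of $f$.

In (A.2), the function $m_0(z(x;\tilde\theta))$ contributes $O(n^{-1/2})$. The rest of $m$ is bounded by $\varepsilon_y$. Thus
$$\sup_{\Theta_n}|b_n|\le C_*\varepsilon_r\varepsilon_y+Cn^{-1/2}.$$
Lemma 2 gives the first assertion, since $C_*$ does not depend on $L$. Under Assumption 5 we can make one of $\varepsilon_r,\varepsilon_y$ zero and the other finite. ∎

### A.6. Theorem 2

By Theorem 1 and Appendix A.1, we may assume that $k\in\{3,4,5\}$ and that $\pi$ satisfies Assumption 5. Take $t=Cn^{-1/2}$ as above.

*Step 1: Sections of the support.* For $v\in T\mathbb X$, let $V(v)$ be the $(k-2)$-dimensional volume of $\{x\in\mathbb X:Tx=v\}$. Let $\delta(v)$ be the distance from $v$ to the boundary of $T\mathbb X$. We also regard these as functions of $z=\Phi(v)$. Then $p\asymp V$.

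By Brunn's theorem, $V^{1/(k-2)}$ is concave on $T\mathbb X$. Hence $V\ge c\delta^{k-2}$, and $V(v')$ is within a factor $2^{k-2}$ of $V(v)$ when $|v'-v|\le\delta(v)/2$. Convexity also gives $\mathrm{area}\{\delta\le s\}\le Cs$.

For dyadic $\lambda$, put $A_\lambda=\{\lambda/2<V\le\lambda\}$. Its area is at most $C\lambda^{1/(k-2)}$. Choose $c_0$ so that $B(z,4c_0\delta(z))\subset\Phi(B(v,\delta(v)/2))$.

*Step 2: Symmetrization.* Let $\bar m(z)$ be the mean of $m(x)$ among donors with score $z$. We have $r(x)=r_0(z(x))+O(t)$, with $r_0$ Lipschitz and bounded above and away from zero.

Substitute $r_0$ in (A.2), and average the integral with its copy in which $z$ and $u$ are exchanged. By (A.3), replacing $r_0(u)$ by $r_0(z)$ costs $O(t)$. We obtain
$$2b_n(\theta)=\iint\{\bar m(u)-\bar m(z)\}\{\kappa(z,u)-\kappa(u,z)\}\,r_0(z)p(z)p(u)\,dz\,du+O(t).\tag{A.10}$$

The integral may be restricted to $\mathcal R=\{|z-u|\le c_0\delta(z)\}$. Indeed, outside $\mathcal R$ the distance $|z-u|$ exceeds both $c\delta(z)$ and $c\delta(u)$. Since $P(B(z,c\delta))\ge cp(z)\delta^2$, (A.1) bounds the contribution of either kernel there by
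$$C\int p\min\{1,1/(np\delta^2)\}\le C\int\min\{1,1/(n\delta^2)\}\le Ct .$$
Steps 1 and 2 hold for every $k\ge3$ and every $\tilde T$ of rank two.

*Step 3: Small sections fill little volume.* Put $\ell=C\lambda^{1/(k-2)}$. We show that, for small $\lambda$, all $(k-2)$-dimensional sections of $\mathbb X$ of volume at most $8\lambda$, in all directions, lie in a Borel set $E_\lambda$ with
$$\mathrm{vol}(E_\lambda)\le C\ell^2\log(1/\ell).\tag{A.11}$$

We use Lemma 4 of Schütt and Werner (1990). If a convex body contains a ball of radius $\rho_0$ and $\rho\le\rho_0$, then the boundary points that lie on a ball of radius $\rho$ inside the body carry at least the fraction $(1-\rho/\rho_0)^{k-1}$ of its surface area.

Apply this to $\mathbb X_a=\{x:\mathrm{dist}(x,\mathbb X^c)\ge a\}$ for small $a>0$. The remaining boundary points have area at most $C\rho$.

If $x\in\partial\mathbb X_a$ lies on a ball of radius $\rho\ge0$ in $\mathbb X_a$, the concentric ball of radius $\rho+a$ lies in $\mathbb X$. Every section through $x$ then contains a ball of radius $(2\rho a+a^2)^{1/2}$. A section of volume at most $8\lambda$ therefore forces $a\le\ell$ and $\rho\le\ell^2/a$.

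By the coarea formula, the points satisfying these restrictions have volume at most $C\int_0^\ell\min(1,\ell^2/a)\,da$. This proves (A.11). For the finitely many larger dyadic levels, take $E_\lambda=\mathbb X$.

*Step 4: Increments on a level set.* Apply Lemma 3 with $\beta=(k-2)/2$ to the functions
$$g\quad\text{and}\quad\lambda^{-7/(8k-16)}g1_{E_\lambda},\qquad g\in\{\varphi,\ m\varphi,\ x_1\varphi,\dots,x_k\varphi\}.$$
Their squared norms are summable by (A.11). Let $\mathcal N$ be the resulting Lebesgue null set. By linearity, the estimates below also cover $m$ plus any affine function.

Write $\Delta_wf=f(\cdot+w)-f$ and $s=|w|+t$. We claim that
$$\mathcal I:=\int_{A_\lambda\cap\{\delta\ge2|w|\}}|\Delta_wg_T|^2\le C\lambda^{14/9}s.\tag{A.12}$$
On this domain $|\Delta_wg_T|\le C\lambda$, so we always have the crude bound $\mathcal I\le C\lambda^{2+1/(k-2)}$. Also, $\Delta_wg_T=\Delta_w(g1_{E_\lambda})_T$ there. Finally, $|e^{iw\cdot\xi}-1|\le2\min\{1,\,s\min(|\xi|,1/t)\}$, so Lemma 3 controls differences of any integer order at least $\beta$.

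For $k=3$, this gives $\mathcal I\le C\lambda^{7/4}s$.

For $k=4$, it gives $\mathcal I\le C\lambda^{7/8}s^2$. The geometric mean with the crude bound is $C\lambda^{27/16}s$.

For $k=5$, put $\rho=\lambda^{7/9}$. If $s>\rho$, the crude bound implies (A.12). Otherwise, for each $v$ take the largest $J\ge0$ with $2^Js\le\rho$ and $2^J|w|\le\delta(v)/2$. Iterating $\Delta_{2w}=2\Delta_w+\Delta_w^2$, as in Marchaud's inequality, gives
$$\Delta_w=2^{-J}\Delta_{2^Jw}-\sum_{0\le j<J}2^{-j-1}\Delta^2_{2^jw}.$$
Applied to $g_T$ at $v$, the first term is at most $C\lambda\{s/\rho+|w|/\delta(v)\}$ in absolute value. Bound the second term by the sum of absolute values over all $j$ with $2^js\le\rho$. By Lemma 3, its $L^2$ norm is at most $C\sum_j2^{-j}(2^js)^{3/2}\le Cs\rho^{1/2}$. Hence
$$\mathcal I\le C(\lambda^{7/3}s^2/\rho^2+\lambda^2s+s^2\rho)\le C\lambda^{14/9}s .$$
Since $\lambda$ is bounded, (A.12) holds in all three cases.

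*Step 5: Summation.* Put $D(z,u)=|p(u)-p(z)|+|(p\bar m)(u)-(p\bar m)(z)|$. Up to errors $O(tV)$, the functions $p$ and $p\bar m$ equal $\varphi_T\circ\Phi^{-1}$ and $(m\varphi)_T\circ\Phi^{-1}$ multiplied by a bounded Lipschitz function. Thus (A.12) gives, for dyadic $s$,
$$\int_{A_\lambda\cap\{2c_0\delta\ge s\}}\int_{B(z,2s)}D(z,u)^2\,du\,dz\le C\lambda^{14/9}s^2(s+t).$$

Consider $(z,u)\in\mathcal R$ with $z\in A_\lambda$ and $s/2<|z-u|\le s$. We have $|\bar m(u)-\bar m(z)|\le CD(z,u)/\lambda$. Both discs defining the kernels have mass at least $c\lambda s^2$, so (A.1) gives
$$|\kappa(z,u)-\kappa(u,z)|\le Cn^2e^{-cn\lambda s^2}\int_{B(z,2s)}D(z,u')\,du'.$$
By Cauchy–Schwarz, $A_\lambda$ contributes to (A.10) at most
$$C\lambda^{23/9}n^2\sum_{s\text{ dyadic}}s^4(s+t)e^{-cn\lambda s^2}\le C\lambda^{1/18}n^{-1/2}.$$
Summing over dyadic $\lambda\le C$ gives $\sup_{\Theta_n}|b_n|\le Cn^{-1/2}$. Lemma 2 completes the proof. ∎

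### A.7. Theorem 3

The construction enlarges the product of the density and regression gradients that appears in the bias expansion of Abadie and Imbens (2006, Theorem 2).

*Step 1: The density.* On $[-1,1]^k$ put
$$\varphi(x)=2^{-k}\{1+h(x_2)x_3^2\},\qquad h(v)=\sum_{l\ge1}\alpha_l\cos(\omega_lv).$$
Start with $\alpha_1=1/4$ and $n_0=1$. Given $\alpha_l$, choose $n_l\ge2n_{l-1}$ and $\omega_l\in[\sqrt{n_l}/l,\,2\sqrt{n_l}/l]$ with $\sin\omega_l=0$. Take $n_l$ large enough that
$$\alpha_l^2/l^2\ge l\max(\rho_{n_l},n_l^{-1/2}),\qquad \alpha_l\omega_l\ge l\Big(1+\sum_{j<l}\alpha_j\omega_j\Big).$$
Then set $\alpha_{l+1}=n_l^{-2}/2$. The function $h$ is continuous, integrates to zero and satisfies $|h|\le1/2$.

Fix $n=n_l$. Dropping the terms after the $l$th changes $P_A$ and $Q$ by $O(n^{-2})$ in total variation. It changes $b_n$ by $O(1/n)$, because (A.2) is the mean of a bounded function of $n+1$ independent draws. We drop those terms.

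The function $x_2$ is Lipschitz in $z(x;\tilde\theta)$, so at a further cost $O(n^{-1/2})$ we take $m=x_3^2$. Put $A=\alpha_l\omega_l\to\infty$ and $\vartheta=\omega_l/\sqrt n\to0$. Then
$$|h'|\le2A,\qquad|h''|\le2A\omega_l,\qquad\int_{-1/2}^{1/2}h'^2\ge cA^2 .$$

*Step 2: Gradients.* We use (A.10) on $\mathcal R$. Its constants are uniform in $l$, since they depend on $\varphi$ only through its support and bounds. For any fixed $C_1$, we may also discard the region $\delta(z)\le C_1t$. There $\delta(u)\le Ct$ as well, so each kernel contributes $O(t)$.

Write $T=(T_1,T_2)$, where $T_1$ is $2\times2$ and $T_2=O(t)$. Given $x'=(x_3,\dots,x_k)$ and the score $z$, the first two covariates are
$$X=X^0(z)-T_1^{-1}T_2x',\qquad X^0(z)=T_1^{-1}\Phi^{-1}(z).$$
For large $C_1$, the point $X$ lies in $(-1,1)^2$ for every $x'$, throughout all the discs that remain. On those discs,
$$p=J\,E'[\pi(X)\{1+h(X_2)x_3^2\}],\qquad p\bar m=J\,E'[\pi(X)\{x_3^2+h(X_2)x_3^4\}].$$
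Here $E'$ averages over uniform $x'$. The factor $J(z)$ is smooth, with bounded derivatives, and $J\asymp1$.

Let $\tau(z)$ be the second coordinate of $X^0(z)$, so that $|\nabla\tau|\asymp1$. Since $h'(X_2)=h'(\tau)+O(A\vartheta)$, differentiation gives
$$\nabla p=g_1h'(\tau)\nabla\tau+O(1+A\vartheta),\qquad\nabla\bar m=g_2h'(\tau)\nabla\tau+O(1+A\vartheta),$$
where
$$g_1=\frac{J\pi(X^0)}3,\qquad g_2=\frac{J\pi(X^0)}p\Big(\frac15-\frac{\bar m}3\Big).$$
Moreover, $\bar m=\{1/3+h(\tau)/5\}/\{1+h(\tau)/3\}+O(\vartheta)<1/2$. Thus $g_1,g_2\asymp1$. The two leading terms have Lipschitz constants $O(A\omega_l)$.

*Step 3: The bias.* Put
$$s=|u-z|,\qquad\ell=h'(\tau(z))\,\nabla\tau(z)\cdot(u-z),\qquad\mathcal E=1+A\vartheta(1+\sqrt n\,s).$$
Integrating the gradients along segments gives
$$\bar m(u)-\bar m(z)=g_2(z)\ell+O(s\mathcal E),$$
$$P(B(u,s))-P(B(z,s))=|B_s|\{g_1(z)\ell+O(s\mathcal E)\}.$$
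By the mean value theorem, $\kappa(z,u)-\kappa(u,z)$ equals the second difference multiplied by a value $W$ of $-\psi'$. Since $p\asymp1$ here, $0\le W\le Cn^2e^{-cns^2}$. Also $W\ge cn^2$ when $1\le ns^2\le2$.

The integrand of (A.10) is therefore at least
$$cWs^2\ell^2-CWs^4(A\mathcal E+\mathcal E^2).$$
The first term is nonnegative. Its integral over $X^0(z)\in[-1/2,1/2]^2$ and $1\le ns^2\le2$ is at least $cA^2/n$. The integral of the subtracted term is at most
$$\frac Cn\{A(1+A\vartheta)+(1+A\vartheta)^2\}=o(A^2/n).$$

Finally, $A^2/n\ge\alpha_l^2/l^2$. For each $L$ and all large $l$ it follows that
$$\inf_{\theta\in\Theta_n}b_n(\theta)\ge c\,l\max(\rho_n,n^{-1/2}).$$
Lemma 2 and Assumption 4 give the conclusion along the sequence $n_l$. ∎
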